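\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage{thmtools,thm-restate}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Definition,style=definition]{definition}
\declaretheorem[name=Remark,style=definition]{remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Leh}{\mathscr{L}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Rigidity of the Lehmer Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lehmer transform of a measure is the ratio of its moments at orders one
unit apart. Ataei's rigidity theorem states that two measures with the same
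transform have moment functions that are proportional up to a factor
$e^{\pm\eta/4}$, where $\eta$ measures the geometric growth of the transform.
In particular the measures are proportional when $\eta=0$. We prove the
theorem, in its general form for log-convex functions, by applying the
definition of convexity three times. The argument needs no derivatives and
no total variation, and it handles $\eta=0$ and $\eta>0$ together. It also
lowers the exponent to $\eta/8$, which is optimal for log-convex functions
and settles Ataei's problem of finding the best constant.
\end{abstract}

%=====================================================================
\section{Introduction}\label{sec:intro}
%=====================================================================

The unit increments of a function fix it only up to a periodic summand.
Convexity limits that freedom, because a convex function can absorb a
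periodic perturbation only if it bends enough. The amount of bending can be
read from the increments themselves. A rigidity theorem turns this
observation into a bound on the perturbation.

This paper gives a short proof of such a theorem for the Lehmer transform.
The transform was introduced by Ataei and Wang~\cite{ataeiwang}, starting
from Lehmer's means~\cite{lehmer}, and its general theory is due to
Ataei~\cite{ataei}. The central identifiability result of that theory is the
rigidity theorem~\cite[Theorem~23]{ataei}. It compares two log-convex
solutions of $Z(s)=g(s)Z(s-1)$ in terms of
$\eta=\limsup_{s\to\infty}\log\bigl(g(s+1)/g(s)\bigr)$. They are proportional
if $\eta=0$, and proportional up to a factor $e^{\pm\eta/4}$ if $\eta$ is
finite. The case of measures with bounded support is used again by Ataei and
Vinogradov~\cite{ataeivinogradov}.

The case $\eta=0$ has a long history. It starts with the characterization of
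the Gamma function by Bohr and Mollerup~\cite{bohr,artin}, and was extended
to general $g$ by John~\cite{john}, Krull~\cite{krull} and
Webster~\cite{webster}; Marichal and Zena\"idi~\cite{marichal} give a
systematic account. For $\eta>0$ uniqueness can fail even among measures, as
Heyde's perturbations of the lognormal law show~\cite{heyde,ataei}. The bound
in this range is Ataei's, and the proof in~\cite{ataei} is the only one we
know of. It estimates the one-sided derivatives of the two convex functions
and passes to the limit outside a countable set. It then uses absolute
continuity to bound the total variation of their difference over a period,
and splits the period at the extrema to bound the oscillation.

What replaces these steps? We measure the height of a chord of unit length
above the graph. For any solution this height lies between zero and a quarter
of a second difference, and the second difference depends only on $g$.
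Subtracting the heights for two solutions leaves exactly an increment of the
periodic perturbation, which is the quantity to be bounded. The individual
convexity estimates are those behind Wendel's inequality for the Gamma
function~\cite{wendel}, and moving them to infinity by periodicity is the
idea of Bohr and Mollerup. Our contribution is to combine them so that the
whole theorem follows in a few lines, with the optimal exponent $\eta/8$.

Section~\ref{sec:foundations} fixes notation and proves the chord inequality;
Section~\ref{sec:rigidity} completes the proof of the theorem;
Section~\ref{sec:sharpness} shows that the constant is optimal and records
two by-products; Section~\ref{sec:conclusion} concludes. The results of
Section~\ref{sec:sharpness}, which the main proof does not use, are proved in
the Appendix.

%=====================================================================
\section{Foundations}\label{sec:foundations}
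%=====================================================================

All measures below are nonzero positive Borel measures on $(0,\infty)$, not
necessarily finite. We write $\{x\}\in[0,1)$ for the fractional part of $x$.

\begin{definition}[Transform]\label{def:transform}
The \emph{partition function} and the \emph{Lehmer transform} of a measure
$\mu$ are
\begin{equation}\label{eq:def}
  Z_\mu(s)=\int x^{s}\dd\mu(x),
  \qquad
  \Leh_\mu(s)=\frac{Z_\mu(s)}{Z_\mu(s-1)} .
\end{equation}
The transform is defined at those real $s$ for which $Z_\mu(s)$ and
$Z_\mu(s-1)$ are both finite.
\end{definition}

Two textbook facts connect measures with convex functions. First,
$\log Z_\mu$ is convex where it is finite, by H\"older's inequality. Second,
two probability laws on $\R$ coincide if their moment generating functions
are finite and equal in a neighbourhood of zero~\cite{curtiss}. (The
generating functions extend holomorphically to a strip and so agree on the
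imaginary axis, where they are the characteristic functions.) The only other
ingredient is the following inequality.

\begin{lemma}[Chord gap]\label{lem:gap}
Let $\varphi$ be convex on $[s-1,s+1]$, let $t\in[0,1]$, and put
\begin{equation}\label{eq:gapdef}
  D\varphi=(1-t)\,\varphi(s+t)+t\,\varphi(s+t-1)-\varphi(s).
\end{equation}
Then
\begin{equation}\label{eq:gap}
  0\;\le\;D\varphi\;\le\;
  t(1-t)\bigl[\varphi(s+1)-2\varphi(s)+\varphi(s-1)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
The lower bound is convexity at the point $s=(1-t)(s+t)+t(s+t-1)$. Convexity
on $[s,s+1]$ and on $[s-1,s]$ gives
\begin{align*}
  \varphi(s+t)-\varphi(s)&\le t\,\bigl[\varphi(s+1)-\varphi(s)\bigr],\\
  \varphi(s+t-1)-\varphi(s)&\le(1-t)\bigl[\varphi(s-1)-\varphi(s)\bigr].
\end{align*}
Adding these with weights $1-t$ and $t$ gives the upper bound.
\end{proof}

The number $D\varphi$ is the height, at the point $s$, of the chord over
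$[s+t-1,s+t]$ above the graph of $\varphi$. For $\varphi=\log\Gamma$, each of
the three estimates in the proof is one side of Wendel's double
inequality~\cite{wendel}; see~\cite[Section~6.1]{marichal} for its
generalizations.

%=====================================================================
\section{Rigidity}\label{sec:rigidity}
%=====================================================================

The next statement is~\cite[Theorem~23]{ataei} with $\eta/8$ in place of
$\eta/4$.

\begin{theorem}[Rigidity]\label{thm:rigidity}
Let $Z_1,Z_2$ be positive functions on $(s_0-1,\infty)$, log-convex on some
right half-line, and suppose that for one positive function $g$
\begin{equation}\label{eq:funceq}
  Z_i(s)=g(s)\,Z_i(s-1),\qquad s>s_0,\quad i=1,2.
\end{equation}
Write
\begin{equation}\label{eq:eta}
  \eta=\limsup_{s\to\infty}\log\frac{g(s+1)}{g(s)} .
\end{equation}
Then $\eta\in[0,\infty]$, and:
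\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item when $\eta=0$, the ratio $Z_1/Z_2$ is constant;
\item when $\eta<\infty$, some $c>0$ satisfies
\begin{equation}\label{eq:bound}
  e^{-\eta/8}\;\le\;\frac{Z_1(s)}{c\,Z_2(s)}\;\le\;e^{\eta/8},
  \qquad s>s_0-1 .
\end{equation}
\end{enumerate}
In particular, suppose that the transforms of two measures $\mu,\nu$ are
defined and equal on $(s_0,\infty)$. Then \textup{(i)} and \textup{(ii)} hold
for $Z_1=Z_\nu$, $Z_2=Z_\mu$ and $g=\Leh_\mu$. If moreover
$\Leh_\mu(s+1)/\Leh_\mu(s)\to1$ as $s\to\infty$, then $\nu=c\mu$ for some
$c>0$.
\end{theorem}

\begin{proof}
Put $\varphi_i=\log Z_i$ and $p=\varphi_1-\varphi_2$. By
equation~\eqref{eq:funceq}, $p$ has period one, and for both $\varphi_i$ the
bracket in bound~\eqref{eq:gap} equals $\log\bigl(g(s+1)/g(s)\bigr)$. Let $s$
be large and $t\in[0,1]$. By Lemma~\ref{lem:gap} and $t(1-t)\le\frac14$, both
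$D\varphi_1$ and $D\varphi_2$ lie between $0$ and a quarter of this bracket,
which is nonnegative by convexity. Since $p(s+t-1)=p(s+t)$, we obtain
\begin{equation}\label{eq:key}
  |p(s+t)-p(s)|=|D\varphi_1-D\varphi_2|
  \;\le\;\frac14\log\frac{g(s+1)}{g(s)} .
\end{equation}
Given $u,v>s_0-1$, take $t=\{v-u\}$ and $s=u+n$, and let the integer $n$ tend
to infinity. The left side stays equal to $|p(v)-p(u)|$, so
$|p(v)-p(u)|\le\eta/4$. For finite $\eta$ the values of $p$ therefore lie in a
closed interval of length $\eta/4$. Taking $\log c$ to be its midpoint
proves~(ii), and (i) is the case $\eta=0$.

\emph{Measures.} The functions $Z_\nu$ and $Z_\mu$ are log-convex and satisfy
equation~\eqref{eq:funceq} with $g=\Leh_\mu$, so (i) and (ii) apply. If
$\Leh_\mu(s+1)/\Leh_\mu(s)\to1$, then $Z_\nu=cZ_\mu$ on $(s_0-1,\infty)$.
Hence $\log x$ has the same moment generating function,
$Z_\mu(s_0+h)/Z_\mu(s_0)$ for $|h|<1$, under the two probability measures
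$x^{s_0}\dd\mu/Z_\mu(s_0)$ and $x^{s_0}\dd\nu/Z_\nu(s_0)$. These measures
therefore coincide, which means that $\nu=c\mu$.
\end{proof}

\begin{remark}[The factor of two]\label{rem:factor}
The proof in~\cite{ataei} passes through the estimate $|p'|\le\eta$. A
function of period one that obeys this estimate can oscillate by $\eta/2$, as
a triangular wave does, so that estimate alone cannot give an exponent below
$\eta/4$. Inequality~\eqref{eq:key} compares the values of $p$ directly and
avoids this loss.
\end{remark}

%=====================================================================
\section{Sharpness and Extensions}\label{sec:sharpness}
%=====================================================================

In the remark that follows the proof of the rigidity theorem
in~\cite[Appendix~A]{ataei}, a pair of piecewise affine functions is used to
place the best exponent between $\eta/8$ and $\eta/4$, and its value is left
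open. Theorem~\ref{thm:rigidity} shows that this pair is extremal. We give
Ataei's example in a form scaled to arbitrary $\eta$.

\begin{restatable}[Optimal constant]{proposition}{propsharp}\label{prop:sharp}
Let $0<\eta<\infty$. Let $\log Z_1$ and $\log Z_2$ be the piecewise affine
interpolants of the parabola $\eta s^2/2$ at the nodes $\Z$ and $\Z+\frac12$
respectively. Then:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item $Z_1$ and $Z_2$ are log-convex and satisfy equation~\eqref{eq:funceq}
with $g(s)=e^{\eta(s-1/2)}$, for which the limit superior~\eqref{eq:eta}
equals $\eta$;
\item no choice of $c$ makes bound~\eqref{eq:bound} hold with an exponent
smaller than $\eta/8$.
\end{enumerate}
\end{restatable}

Inequality~\eqref{eq:key} contains more than its limit. Summing it along unit
steps replaces the limit superior by an average rate of growth.

\begin{restatable}[Average growth]{corollary}{coraverage}\label{cor:average}
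In the setting of Theorem~\ref{thm:rigidity}, put
$\lambda=\liminf_{s\to\infty}s^{-1}\log g(s)$. Then $0\le\lambda\le\eta$, and
assertions \textup{(i)} and \textup{(ii)} of the theorem hold with $\lambda$
in place of $\eta$.
\end{restatable}

The case $\lambda=0$ is John's uniqueness criterion for convex
solutions~\cite{john}; see also~\cite[Appendix~C]{marichal}. One can also use
inequality~\eqref{eq:key} at a single order. No half-line is then needed, so
the resulting bound applies to measures whose moments are finite only on a
bounded interval.

\begin{restatable}[One window]{corollary}{corwindow}\label{cor:window}
Let $Z_\mu$ and $Z_\nu$ be finite on an interval $I$ containing $[s-1,s+1]$,
and let $\Leh_\mu=\Leh_\nu$ on $I\cap(I+1)$. Put $c=Z_\nu(s)/Z_\mu(s)$. Then
\[
  \Bigl|\log\frac{Z_\nu(u)}{c\,Z_\mu(u)}\Bigr|
  \;\le\;\frac14\log\frac{\Leh_\mu(s+1)}{\Leh_\mu(s)},
  \qquad u\in I .
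\]
\end{restatable}

%=====================================================================
\section{Conclusion}\label{sec:conclusion}
%=====================================================================

The rigidity theorem reduces to one comparison. An increment of the periodic
perturbation is a difference of two chord gaps, and both gaps lie in one
interval that the transform determines. This gives uniqueness, the
quantitative bound and its best constant at the same time.

The constant is optimal among log-convex functions, the class for which the
theorem is stated. The extremal functions have corners, so they are not
partition functions. For partition functions, Ataei~\cite{ataei} conjectures a
bound that is exponentially small in $1/\eta$. We do not address that
conjecture; by Proposition~\ref{prop:sharp}, a proof of it must use more than
log-convexity.

\appendix
%=====================================================================
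\section{Proofs}\label{app:proofs}
%=====================================================================

We recall and prove the three statements of Section~\ref{sec:sharpness}.

\propsharp*

\begin{proof}
\emph{Assertion (i).} A piecewise affine interpolant of a convex function is
convex. With $w(s)=\frac{\eta}{2}\{s\}(1-\{s\})$, the two interpolants are
\[
  \log Z_1(s)=\frac{\eta s^2}{2}+w(s),
  \qquad
  \log Z_2(s)=\frac{\eta s^2}{2}+w\bigl(s+\tfrac12\bigr).
\]
Since $w$ has period one, both have increment $\eta(s-\frac12)$ from $s-1$ to
$s$. Also $g(s+1)/g(s)=e^{\eta}$ for every $s$.

\emph{Assertion (ii).} The function $\log(Z_1/Z_2)$ equals $-\eta/8$ on $\Z$
and $\eta/8$ on $\Z+\frac12$. Any value of $\log c$ is at distance at least
$\eta/8$ from one of these two numbers.
\end{proof}

\coraverage*

\begin{proof}
Write $\Lambda=\log g$. Summing the differences $\Lambda(n+1)-\Lambda(n)$
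gives $\limsup_n\Lambda(n)/n\le\eta$, so $\lambda\le\eta$. Now fix
$u,v>s_0-1$ and put $d=|p(v)-p(u)|$, where $p=\log(Z_1/Z_2)$. Choose
$b\in u+\Z$ so large that both functions are log-convex on $[b-1,\infty)$.
Inequality~\eqref{eq:key} gives $\Lambda(b+n+1)-\Lambda(b+n)\ge4d$ for every
integer $n\ge0$. As the unit increment of a convex function, $\Lambda$ is
nondecreasing on $[b,\infty)$. Hence
\[
  \Lambda(s)\ge\Lambda(b)+4d\,\lfloor s-b\rfloor,\qquad s\ge b,
\]
and so $\lambda\ge4d\ge0$. For finite $\lambda$ the values of $p$ thus lie in
a closed interval of length $\lambda/4$, and we take $\log c$ to be its
midpoint.
\end{proof}

\corwindow*

\begin{proof}
The function $p=\log(Z_\nu/Z_\mu)$ satisfies $p(u)=p(u-1)$ whenever $u$ and
$u-1$ lie in $I$. Since $I$ is an interval, every $u\in I$ has $p(u)=p(s+t)$
with $t=\{u-s\}$. The derivation of inequality~\eqref{eq:key} involves only
points of $[s-1,s+1]$, so it applies here with $g=\Leh_\mu$. As
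$p(s)=\log c$, this is the claim.
\end{proof}

\end{document}
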